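# An α-theory for conic inequalities under Robinson's constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the extended Newton method for $F(x)\in C$, where $F$ is a smooth map on a reflexive Banach space and $C$ is closed and convex. For cones, Li and Ng proved an α-theorem whose invariant γ can be infinite at every point, even when all solutions satisfy Robinson's constraint qualification. We introduce an invariant that accounts for the slack of the constraints and never exceeds theirs, and we prove the α-theorem with the same constants $3-2\sqrt2$ and $(13-3\sqrt{17})/4$. For analytic $F$, the new test succeeds on an explicit ball around every solution satisfying the constraint qualification. Up to an absolute constant, it is necessary for any test that uses only the linearization and outer bounds on the values of the higher derivatives at the starting point. An example with an $\ell_1$-norm shows that the weight given to the slack cannot be increased.

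*Keywords:* Extended Newton method; Conic inequality; Robinson's constraint qualification; Smale's α-theory

## 1. Introduction

Throughout, $X$ and $Y$ are real Banach spaces, $X$ is reflexive, $\Omega\subseteq X$ is open, $F:\Omega\to Y$ is continuously differentiable, and $C\subseteq Y$ is nonempty, closed and convex. Our subject is the extended Newton method for
$$F(x)\in C. \tag{1.1}$$
If $C$ is a cone, this is the conic inequality $F(x)\ge_C0$. If $C=\{0\}$, it is an equation.

For analytic equations, Smale [20] showed that quadratic convergence of Newton's method can be certified from the derivatives of $F$ at the starting point alone. His criterion bounds the product α of the length of the first step and an invariant γ of the higher derivatives. Wang and Han [22] found the sharp constants (see also [21]), and Shub and Smale [19] treated underdetermined systems.

The extension of Newton's method to (1.1) that we study is Robinson's [16]. Put
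$$\mathfrak D(x):=\{d\in X: F(x)+F'(x)d\in C\},$$
and write $\|D\|:=\inf\{\|d\|:d\in D\}$ for $D\subseteq X$, with $\|\emptyset\|=+\infty$.

**Algorithm $\mathbf A(x_0)$.** Given $x_n$, choose an element $d_n$ of least norm in $\mathfrak D(x_n)$ and set $x_{n+1}=x_n+d_n$.

We call $x_0$ *implementable* if, however the $d_n$ are chosen, $x_n\in\Omega$ and $\mathfrak D(x_n)\ne\emptyset$ for all $n$. As in [15, Definition 4.2], an implementable point is an *approximate solution* if every generated sequence satisfies
$$\|x_{n+1}-x_n\|\le\left(\tfrac12\right)^{2^{n-1}}\|x_n-x_{n-1}\|\qquad(n\ge1). \tag{1.2}$$

Li and Ng [15] developed an α-theory for this algorithm when $C$ is a cone. Let $\mathbb B$ be the closed unit ball of $X$, let $T_{x_0}^{-1}y:=\{u:F'(x_0)u\in y+C\}$, and set
$$\|T_{x_0}^{-1}F^{(k)}(x)\|:=\sup\{\|T_{x_0}^{-1}y\|:y\in F^{(k)}(x)(\mathbb B^k)\}.$$
For analytic $F$, their invariant is
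$$\gamma_{\rm LN}(x_0):=\sup_{k\ge2}\left(\frac{\|T_{x_0}^{-1}F^{(k)}(x_0)\|}{k!}\right)^{1/(k-1)}. \tag{1.3}$$
Provided that Ω contains a suitable ball, they prove convergence when $\|\mathfrak D(x_0)\|\gamma_{\rm LN}(x_0)\le3-2\sqrt2$. If this product is at most $(13-3\sqrt{17})/4$, then $x_0$ is an approximate solution. Their version for $C^2$ maps assumes the *weak γ-condition*
$$\|T_{x_0}^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}. \tag{1.4}$$
The process $T_{x_0}^{-1}$ also underlies [13,16], Ferreira's majorant theorem [9], and its refined and inexact versions [2,11].

Smale's test succeeds near every nonsingular zero. For (1.1), the counterpart of nonsingularity at a solution $\bar x$ is *Robinson's constraint qualification* [18]:
$$0\in\operatorname{int}\big(F(\bar x)+F'(\bar x)X-C\big). \tag{1.5}$$
Tests based on $T_{x_0}^{-1}$ need not succeed near such a solution. This process ignores $F(x_0)$, so it treats all constraints as active. In Example 4.1 every solution satisfies (1.5), yet $\gamma_{\rm LN}\equiv+\infty$ and (1.4) fails on every ball. We remove this restriction with no loss in the constants.

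Let $Y_C^*$ be the cone of functionals $y^*\in Y^*$ that are bounded below on $C$, and define
$$g_{y^*}(x):=\langle y^*,F(x)\rangle-\inf_{c\in C}\langle y^*,c\rangle,\qquad \mathcal G:=\{g_{y^*}:y^*\in Y^*_C\}.$$
Then (1.1) says that $g(x)\ge0$ for all $g\in\mathcal G$. For $C=\mathbb R^m_+$, the family $\mathcal G$ consists of the nonnegative combinations of the components of $F$. We measure the nonlinearity of $g$ against
$$\mu_\rho(g,x):=\max\left\{\|g'(x)\|,\ \frac{g(x)}{\rho}\right\}\qquad(\rho>0). \tag{1.6}$$
Thus a large slack can compensate for a small gradient.

For $\xi>0$ and $\gamma\ge0$ with $\alpha:=\gamma\xi\le3-2\sqrt2$, put
$$r^*:=\frac{2\xi}{1+\alpha+\sqrt{1-6\alpha+\alpha^2}},\qquad q:=\frac{1-\alpha-\sqrt{1-6\alpha+\alpha^2}}{1-\alpha+\sqrt{1-6\alpha+\alpha^2}}. \tag{1.7}$$
Here $q<1$ unless $\alpha=3-2\sqrt2$. Open and closed balls are written $\mathbf B(x,r)$ and $\overline{\mathbf B}(x,r)$. Our first theorem concerns $C^2$ maps.

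**Theorem 1.1.** *Let $\xi>0$ and $\gamma\ge0$ satisfy $\|\mathfrak D(x_0)\|\le\xi$ and $\gamma\xi\le3-2\sqrt2$. Suppose that $\overline{\mathbf B}(x_0,r^*)\subseteq\Omega$, that $F$ is $C^2$ on $\mathbf B(x_0,r^*)$, and that*
$$\|g''(x)\|\le\frac{2\gamma\,\mu_\xi(g,x_0)}{(1-\gamma\|x-x_0\|)^3}\qquad\text{for all }g\in\mathcal G,\ x\in\mathbf B(x_0,r^*). \tag{1.8}$$
*Then $x_0$ is implementable. Every sequence generated by Algorithm $\mathbf A(x_0)$ stays in $\overline{\mathbf B}(x_0,r^*)$, converges to a solution $x^*$ of (1.1), and satisfies, for $n\ge1$,*
$$\|x_{n+1}-x_n\|\le q^{2^{n-1}}\|x_n-x_{n-1}\|,\qquad \|x_n-x^*\|\le\min\{q^{2^n-1},2^{-n}\}\,r^*. \tag{1.9}$$

For analytic $F$, let $\gamma_\rho(x)$ be the least $\gamma\ge0$ such that
$$\frac{\|g^{(k)}(x)\|}{k!}\le\gamma^{k-1}\mu_\rho(g,x)\qquad\text{for all }g\in\mathcal G,\ k\ge2, \tag{1.10}$$
and let $\gamma_\rho(x)=+\infty$ if there is none. This number depends only on $C$ and on the Taylor series of $F$ at $x$, and it is nondecreasing in ρ. Formula (2.2) below expresses it in the form (1.3).

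**Theorem 1.2.** *Let $F$ be analytic, let $\xi>0$ satisfy $\|\mathfrak D(x_0)\|\le\xi$, and put $\gamma:=\gamma_\xi(x_0)$. If $\gamma\xi\le3-2\sqrt2$ and $\overline{\mathbf B}(x_0,r^*)\subseteq\Omega$, then the conclusions of Theorem 1.1 hold. If moreover*
$$\xi\,\gamma_\xi(x_0)\le\frac{13-3\sqrt{17}}4, \tag{1.11}$$
*then $x_0$ is an approximate solution of (1.1).*

When $C$ is a cone, (1.4) implies (1.8), and $\gamma_\xi\le\gamma_{\rm LN}$ (Remark 2.1). Hence these results contain Theorems 1.1 and 1.2 of [15]; see Remark 2.2 for the exponent in (1.9).

We say that $x_0$ *passes the α-test* if all hypotheses of Theorem 1.2, including (1.11), hold for some ξ. The next theorem identifies the solutions that the test detects.

**Theorem 1.3.** *Let $F$ be analytic and let $\bar x$ solve (1.1).*

(i) *If $t>0$, $\overline{\mathbf B}(\bar x,4t)\subseteq\Omega$ and $t\,\gamma_{2t}(\bar x)\le1/12$, then every point of $\overline{\mathbf B}(\bar x,t)$ passes the α-test.*

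(ii) *The following are equivalent:*

- (a) $\gamma_1(\bar x)<+\infty$;
- (b) *all points of some neighborhood of $\bar x$ pass the α-test;*
- (c) *$\bar x$ is the limit of a sequence generated from a point that passes the α-test.*

(iii) *Robinson's constraint qualification (1.5) implies* (a)–(c). *If $\dim Y<\infty$, then* (a)–(c) *hold if and only if the range of every $F^{(k)}(\bar x)$, $k\ge2$, lies in the cone generated by $F(\bar x)+F'(\bar x)X-C$.*

The constant $3-2\sqrt2$ is known to be sharp already in one variable. Our last theorem shows that the invariant is optimal up to a constant factor for every given linearization, and that the weight $1/\xi$ on the slack is exactly optimal.

**Theorem 1.4.** (i) *Let $F$ be analytic, let $\xi:=\|\mathfrak D(x_0)\|\in(0,+\infty)$, and suppose that $\xi\gamma_\xi(x_0)>20$. Then there is a polynomial map $P:X\to Y$ with*
$$P(x_0)=F(x_0),\quad P'(x_0)=F'(x_0),\quad P^{(k)}(x_0)(\mathbb B^k)\subseteq F^{(k)}(x_0)(\mathbb B^k)\quad(k\ge2)$$
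*such that $x_0$ is not an approximate solution of $P(x)\in C$.*

(ii) *Let $0<\vartheta<1$ and $C=\mathbb R^2_+$. There are $N$ and an analytic map $F$ from the open unit ball of $(\mathbb R^N,\|\cdot\|_1)$ to $\mathbb R^2$ such that $\xi:=\|\mathfrak D(0)\|=3-2\sqrt2$ and $\gamma_{\vartheta\xi}(0)\le1$, but some run of Algorithm $\mathbf A(0)$ reaches a point $x_n$ with $\mathfrak D(x_n)=\emptyset$.*

Local quadratic convergence under (1.5) is itself well known; see Burke and Ferris [4]. Semilocal theorems are also available at regular and quasi-regular points [10,12] and for metrically regular generalized equations [1,5]. Their general forms take as input a regularity bound valid throughout a neighborhood. Here such a bound is derived from data at $x_0$, and it coincides with the classical bound for equations (Proposition 3.1). One-point criteria for solvability and error bounds of inequality systems were given in [6,14].

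The majorizing sequences that we use come from Kantorovich's method, in the form of [9,21]. Exploiting the slack of a reference point through convexity and homogenization goes back to Robinson [17,18]. Theorem 1.3(i) is modeled on the classical estimates of α near a zero [3].

Section 2 contains duality statements and facts about the majorizing sequence. Theorem 1.1 is proved in Section 3, Theorems 1.2 and 1.3 in Section 4, and Theorem 1.4 in Section 5.

## 2. Preliminaries

By the separation theorem,
$$d\in\mathfrak D(x)\iff g(x)+g'(x)d\ge0\quad\text{for all }g\in\mathcal G. \tag{2.1}$$
Since $X$ is reflexive, the closed convex set $\mathfrak D(x)$ has an element of least norm whenever it is nonempty.

**Lemma 2.1.** *Let $x\in\Omega$ and $0\le\rho<+\infty$. Then $\|\mathfrak D(x)\|\le\rho$ if and only if $-g(x)\le\rho\|g'(x)\|$ for every $g\in\mathcal G$ with $g(x)<0$.*

**Proof.** Necessity follows from (2.1). If $\|\mathfrak D(x)\|>\rho$, then the weakly compact convex set $F(x)+\rho F'(x)\mathbb B$ does not meet $C$. Strict separation gives $g\in\mathcal G$ with $g(x)+\rho\|g'(x)\|<0$. □

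The next result describes our invariant without dual variables. For $y\in Y$ and $\rho>0$, define
$$N_{x,\rho}(y):=\inf\{\|u\|+\rho\lambda:\ u\in X,\ \lambda>0,\ \lambda F(x)+F'(x)u\in y+\lambda C\}.$$

**Proposition 2.1.** *Suppose that $\mathfrak D(x)\ne\emptyset$, and let $0\le s<+\infty$. Then $N_{x,\rho}(y)\le s$ if and only if $\langle y^*,y\rangle\le s\,\mu_\rho(g_{y^*},x)$ for all $y^*\in Y_C^*$. Consequently $N_{x,\rho}$ is sublinear and, for analytic $F$,*
$$\gamma_\rho(x)=\sup_{k\ge2}\ \sup_{y\in F^{(k)}(x)(\mathbb B^k)}\left(\frac{N_{x,\rho}(y)}{k!}\right)^{1/(k-1)}. \tag{2.2}$$

**Proof.** Put
$$L(u,\lambda;y^*):=\lambda g_{y^*}(x)+g_{y^*}'(x)u-\langle y^*,y\rangle.$$
A pair $(u,\lambda)$ with $\lambda>0$ is admissible in the definition of $N_{x,\rho}(y)$ exactly when $L(u,\lambda;\cdot)\ge0$ on $Y_C^*$. For such a pair, $\langle y^*,y\rangle\le(\|u\|+\rho\lambda)\mu_\rho(g_{y^*},x)$. This proves necessity.

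For sufficiency, consider the weakly compact convex set $W:=\{(u,\lambda):\lambda\ge0,\ \|u\|+\rho\lambda\le s\}$. For every $y^*\in Y_C^*$,
$$\max_WL(\cdot\,;y^*)=s\mu_\rho(g_{y^*},x)-\langle y^*,y\rangle\ge0.$$
On $W\times Y_C^*$, the function $L$ is affine and weakly continuous in $(u,\lambda)$ and convex in $y^*$. Fan's minimax theorem [8] therefore gives $\max_W\inf_{y^*}L=\inf_{y^*}\max_WL\ge0$. Thus $L(u,\lambda;\cdot)\ge0$ for some $(u,\lambda)\in W$. If $d\in\mathfrak D(x)$ and $\varepsilon>0$, then $(u+\varepsilon d,\lambda+\varepsilon)$ is admissible by (2.1). Let $\varepsilon\to0$. □

**Remark 2.1.** Let $C$ be a cone and let $g=g_{y^*}\in\mathcal G$, so that $y^*\ge0$ on $C$. If $u\in T_{x_0}^{-1}y$, then $\langle y^*,y\rangle\le g'(x_0)u\le\|g'(x_0)\|\|u\|$. Hence
$$\|g^{(k)}(x)\|\le\|T_{x_0}^{-1}F^{(k)}(x)\|\,\|g'(x_0)\|$$
whenever the first factor on the right is finite. It follows that (1.4) implies (1.8), and that $\gamma_\rho\le\gamma_{\rm LN}$ for all $\rho>0$.

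A *majorant* is a $C^1$ function $h:[0,R)\to\mathbb R$ such that $h(0)=h'(0)=0$ and $h'$ is convex and strictly increasing. Given $\xi>0$, let
$$\phi(t):=\xi-t+h(t).$$
Suppose that φ has a zero, and let $r^*$ be the smallest one. By strict convexity, $\phi>0$ and $\phi'<0$ on $[0,r^*)$, and the Newton sequence
$$t_0:=0,\qquad t_{n+1}:=t_n+\Delta_n,\qquad \Delta_n:=\frac{\phi(t_n)}{1-h'(t_n)}$$
increases strictly to $r^*$. Note that $\Delta_0=\xi$ and
$$\phi(t_{n+1})=h(t_{n+1})-h(t_n)-h'(t_n)\Delta_n. \tag{2.3}$$
For $\gamma>0$, we shall use the majorant
$$h_\gamma(t):=\frac{\gamma t^2}{1-\gamma t}\quad(0\le t<1/\gamma),\qquad\text{for which}\quad h_\gamma''(t)=\frac{2\gamma}{(1-\gamma t)^3}.$$
In this case φ has a zero exactly when $\gamma\xi\le3-2\sqrt2$, and $r^*$ is then given by (1.7).

**Lemma 2.2.** *Let $h=h_\gamma$ and $0<\alpha=\gamma\xi\le3-2\sqrt2$. Then, for $n\ge1$,*
$$r^*-t_n\le\min\{q^{2^n-1},2^{-n}\}r^*,\qquad \Delta_n\le q^{2^{n-1}}\Delta_{n-1}.$$
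*Moreover, $q\le1/2$ if and only if $\alpha\le(13-3\sqrt{17})/4$.*

**Proof.** Since $-\phi'$ is concave and nonnegative on $[0,r^*]$, we have $\phi(t)\ge-\frac12(r^*-t)\phi'(t)$ there. Thus $\Delta_n\ge\frac12(r^*-t_n)$. This gives $r^*-t_n\le2^{-n}r^*$ and $\Delta_n\le r^*-t_n\le\Delta_{n-1}$, which settles the case $q=1$.

For $q<1$ we use the known formula ([21]; see [15, Lemma 2.2(i)])
$$r^*-t_n=\frac{(1-p)\,q^{2^n-1}}{1-p\,q^{2^n-1}}\,r^*,\qquad p:=\frac{1+\alpha-\sqrt{1-6\alpha+\alpha^2}}{1+\alpha+\sqrt{1-6\alpha+\alpha^2}}\in[q,1).$$
It shows that $r^*-t_n\le q^{2^n-1}r^*$. With $c:=p/q\ge1$ and $\theta:=q^{2^{n-1}}$, it also gives
$$\frac{\Delta_n}{\Delta_{n-1}}=\theta\,\frac{(1+\theta)(1-c\theta)}{1-c\theta^4}\le\theta. \tag{2.4}$$
Finally, $q\le1/2$ is equivalent to $2\alpha^2-13\alpha+2\ge0$. □

**Remark 2.2.** The exponent $2^{n-1}$ for the ratio of consecutive steps is the one in [15, (4.19)]. The estimates [15, (1.8), (1.22)] have to be read with this exponent as well. Indeed, for $F=-\phi$, $C=\mathbb R_+$ and $x_0=0$ one has $x_n=t_n$, and for $0<q<1$ the ratio (2.4) is asymptotic to $q^{2^{n-1}}$.

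## 3. Proof of Theorem 1.1

Let $h$ be a majorant, $0<r<R$, $M\ge0$ and $\overline{\mathbf B}(z,r)\subseteq\Omega$. We say that $g\in\mathcal G$ is *$(M,h)$-majorized on $\overline{\mathbf B}(z,r)$* if
$$\|g'(x')-g'(x)\|\le M\big[h'(\|x-z\|+\|x'-x\|)-h'(\|x-z\|)\big] \tag{3.1}$$
whenever $\|x-z\|+\|x'-x\|\le r$. By integration and continuity, this holds if $h$ is $C^2$, $g$ is $C^2$ on $\mathbf B(z,r)$, and $\|g''(x)\|\le Mh''(\|x-z\|)$ there.

**Lemma 3.1.** *If $g$ is $(M,h)$-majorized on $\overline{\mathbf B}(z,t)$ and $\|x-z\|\le t$, then*
$$\|g'(x)\|\ge\|g'(z)\|-Mh'(t), \tag{3.2}$$
$$g(x)+t\|g'(x)\|\ge g(z)-M\,[th'(t)-h(t)]. \tag{3.3}$$

**Proof.** Inequality (3.2) is immediate from (3.1). With $w:=x-z$ and $s:=\|w\|$,
$$\begin{aligned}g(z)-g(x)+g'(x)w&=\int_0^1[g'(x)-g'(z+\tau w)]w\,d\tau\\&\le Ms\int_0^1[h'(s)-h'(\tau s)]\,d\tau=M[sh'(s)-h(s)].\end{aligned}$$
Since $sh'(s)-h(s)$ is nondecreasing in $s$ and $s\le t$, we obtain (3.3). □

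The following proposition is the key step. A constraint that has slack at $x_0$ cannot become violated nearby without acquiring a large gradient. The resulting lower bound is the same as for a constraint whose gradient was large from the start.

**Proposition 3.1.** *Let $\xi>0$, $g\in\mathcal G$ and $M:=\mu_\xi(g,x_0)$. Suppose that $g$ is $(M,h)$-majorized on $\overline{\mathbf B}(x_0,t)$, where $t>0$ and $\phi(t)\ge0$. If $\|x-x_0\|\le t$ and $g(x)\le0$, then*
$$\|g'(x)\|\ge M\,(1-h'(t)).$$

**Proof.** If $M=\|g'(x_0)\|$, use (3.2). Otherwise $g(x_0)=M\xi$. Since $\phi(t)\ge0$ means that $\xi+h(t)\ge t$, inequality (3.3) gives
$$t\|g'(x)\|\ge M[\xi+h(t)-th'(t)]\ge Mt\,(1-h'(t)).\qquad\square$$

We now prove convergence for an arbitrary majorant.

**Theorem 3.1.** *Let $h$ be a majorant and let $\xi>0$ satisfy $\|\mathfrak D(x_0)\|\le\xi$. Suppose that φ has a smallest zero $r^*$, that $\overline{\mathbf B}(x_0,r^*)\subseteq\Omega$, and that each $g\in\mathcal G$ is $(\mu_\xi(g,x_0),h)$-majorized on this ball. Then $x_0$ is implementable. Every generated sequence satisfies*
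$$\|d_n\|\le\Delta_n\quad(n\ge0),\qquad \|d_n\|\le\Delta_n\left(\frac{\|d_{n-1}\|}{\Delta_{n-1}}\right)^2\quad(n\ge1), \tag{3.4}$$
*stays in $\overline{\mathbf B}(x_0,r^*)$, and converges to a solution $x^*$ of (1.1) with $\|x_n-x^*\|\le r^*-t_n$.*

**Proof.** A first step exists, and any first step satisfies $\|d_0\|\le\xi=\Delta_0$. Let $n\ge1$, and suppose that steps $d_j$ with $\|d_j\|\le\Delta_j$ have been chosen for $j<n$. Then $\|x_j-x_0\|\le t_j$ for $j\le n$. Put $\kappa:=\|d_{n-1}\|/\Delta_{n-1}\le1$ and $s:=\|x_{n-1}-x_0\|\le t_{n-1}$.

Take $g\in\mathcal G$ with $g(x_n)<0$, and let $M:=\mu_\xi(g,x_0)$. By (2.1), $g(x_{n-1})+g'(x_{n-1})d_{n-1}\ge0$. Using (3.1), then the convexity of $h'$, and then (2.3), we obtain
$$\begin{aligned}-g(x_n)&\le\int_0^1\|g'(x_{n-1}+\tau d_{n-1})-g'(x_{n-1})\|\,\|d_{n-1}\|\,d\tau\\
&\le M\kappa\Delta_{n-1}\int_0^1[h'(s+\tau\kappa\Delta_{n-1})-h'(s)]\,d\tau\\
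&\le M\kappa^2\Delta_{n-1}\int_0^1[h'(t_{n-1}+\tau\Delta_{n-1})-h'(t_{n-1})]\,d\tau=M\kappa^2\phi(t_n).\end{aligned}$$
Proposition 3.1 with $t=t_n$ gives $\|g'(x_n)\|\ge M(1-h'(t_n))$. Therefore
$$-g(x_n)\le\kappa^2\Delta_n\|g'(x_n)\|.$$
By Lemma 2.1, $\|\mathfrak D(x_n)\|\le\kappa^2\Delta_n$. So a step $d_n$ exists, and every choice satisfies (3.4). This completes the induction.

Since $\sum\Delta_n=r^*$, the sequence converges to some $x^*\in\overline{\mathbf B}(x_0,r^*)$, and $\|x_n-x^*\|\le r^*-t_n$. Letting $n\to\infty$ in $F(x_n)+F'(x_n)d_n\in C$ gives $F(x^*)\in C$. □

By the argument of Remark 2.1, the hypotheses of [9, Theorem 7] imply those of Theorem 3.1. The choice $h(t)=Lt^2/2$ gives a Kantorovich theorem with the usual criterion $L\xi\le1/2$.

**Proof of Theorem 1.1.** If $\gamma=0$, then every $g\in\mathcal G$ is affine on $\overline{\mathbf B}(x_0,\xi)$. By (2.1), $x_1$ is a solution. All later steps vanish, and the assertions follow.

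If $\gamma>0$, then (1.8) shows that Theorem 3.1 applies with $h=h_\gamma$. By (3.4), $\|d_n\|\le(\Delta_n/\Delta_{n-1})\|d_{n-1}\|$. Lemma 2.2 now gives (1.9). □

## 4. Approximate solutions and the α-theory near regular solutions

In this section $F$ is analytic. We begin with the scalar form of a standard estimate (cf. [3]).

**Lemma 4.1.** *Suppose that $\overline{\mathbf B}(z,r)\subseteq\Omega$, $\gamma_\rho(z)\le\gamma<+\infty$ and $\gamma r<1$. Then, for $g\in\mathcal G$, $x\in\overline{\mathbf B}(z,r)$ and $k\ge2$,*
$$\frac{\|g^{(k)}(x)\|}{k!}\le\frac{\gamma^{k-1}\mu_\rho(g,z)}{(1-\gamma\|x-z\|)^{k+1}}. \tag{4.1}$$
*In particular, if $\gamma>0$, then $g$ is $(\mu_\rho(g,z),h_\gamma)$-majorized on $\overline{\mathbf B}(z,r)$.*

**Proof.** Fix $u_1,\dots,u_k\in\mathbb B$. The function $\tau\mapsto g^{(k)}(z+\tau(x-z))(u_1,\dots,u_k)/k!$ is real analytic on an open interval containing $[0,1]$. By (1.10), its $j$th Taylor coefficient at $0$ has modulus at most
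$$\mu_\rho(g,z)\,\gamma^{k-1}\binom{k+j}{j}(\gamma\|x-z\|)^j.$$
The Taylor series therefore has radius of convergence greater than $1$, and it represents the function on $[0,1]$ by the identity theorem. Summing the bounds gives (4.1). □

**Proof of Theorem 1.2.** We have $\gamma r^*\le2\gamma\xi<1$. Lemma 4.1 with $k=2$ gives (1.8), so Theorem 1.1 applies. Under (1.11), Lemma 2.2 gives $q\le1/2$ (and $q=0$ if $\gamma=0$). Hence (1.9) implies (1.2). □

**Proof of Theorem 1.3.** (i) Let $h:=h_\gamma$ with $\gamma:=1/(12t)$. Then
$$1-h'(t)=\tfrac{98}{121},\qquad th'(t)-h(t)=\tfrac{12}{121}\,t.$$
Fix $x_0\in\overline{\mathbf B}(\bar x,t)$ and put $\xi:=\frac{55}{49}t$. Let $g\in\mathcal G$ and $M:=\mu_{2t}(g,\bar x)$. By Lemma 4.1, $g$ is $(M,h)$-majorized on $\overline{\mathbf B}(\bar x,t)$. We claim that
$$\mu_\xi(g,x_0)\ge\tfrac{98}{121}M. \tag{4.2}$$
If $M=\|g'(\bar x)\|$, this follows from (3.2). Otherwise $g(\bar x)=2tM$, and (3.3) gives
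$$\tfrac{104}{49}\,t\,\mu_\xi(g,x_0)=(\xi+t)\mu_\xi(g,x_0)\ge g(x_0)+t\|g'(x_0)\|\ge\tfrac{230}{121}\,tM,$$
which again implies (4.2).

If $g(x_0)<0$, then $\mu_\xi(g,x_0)=\|g'(x_0)\|$. Since $g(\bar x)\ge0$, inequalities (3.3) and (4.2) yield
$$-g(x_0)\le t\|g'(x_0)\|+\tfrac{12}{121}tM\le\xi\|g'(x_0)\|.$$
Thus $\|\mathfrak D(x_0)\|\le\xi$ by Lemma 2.1.

Next, (4.1) and (4.2) give, for all $g\in\mathcal G$ and $k\ge2$,
$$\frac{\|g^{(k)}(x_0)\|}{k!}\le\frac{144}{121}\,\frac{M}{(11t)^{k-1}}\le\frac{72}{49}\,\frac{\mu_\xi(g,x_0)}{(11t)^{k-1}}.$$
Therefore
$$\xi\gamma_\xi(x_0)\le\frac{55}{49}\cdot\frac{72}{49\cdot11}=\frac{360}{2401}<0.15<\frac{13-3\sqrt{17}}4.$$
The corresponding radius satisfies $r^*\le2\xi<3t$, so $\overline{\mathbf B}(x_0,r^*)\subseteq\Omega$.

(ii) For $t\le1/2$ we have $\gamma_{2t}(\bar x)\le\gamma_1(\bar x)$, so (a) implies (b) by (i). Starting the algorithm at $\bar x$ shows that (b) implies (c).

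Assume (c), with starting point $x_0$, parameter ξ and $\gamma:=\gamma_\xi(x_0)$. Then $\|\bar x-x_0\|\le r^*$. If $\gamma=0$, then (4.1) gives $\gamma_1(\bar x)=0$. If $\gamma>0$, let $h:=h_\gamma$. Since $\gamma\xi<3-2\sqrt2$, the zero $r^*$ of φ is simple, so $h'(r^*)<1$. For $g\in\mathcal G$ and $M:=\mu_\xi(g,x_0)$, Lemma 3.1 and the identity $\xi+h(r^*)=r^*$ show that
$$\|g'(\bar x)\|\ge M(1-h'(r^*))\quad\text{or}\quad g(\bar x)+r^*\|g'(\bar x)\|\ge Mr^*(1-h'(r^*)).$$
In either case $\mu_1(g,\bar x)\ge cM$, where $c:=r^*(1-h'(r^*))/(1+r^*)>0$ does not depend on $g$. By (4.1),
$$\frac{\|g^{(k)}(\bar x)\|}{k!}\le\frac{\gamma^{k-1}}{c\,(1-\gamma r^*)^{k+1}}\,\mu_1(g,\bar x)\qquad(k\ge2),$$
and (a) follows.

(iii) By analyticity, $\|F^{(k)}(\bar x)\|/k!$ grows at most geometrically in $k$. Let $V$ be the linear span of the ranges of the $F^{(k)}(\bar x)$, $k\ge2$. By (2.2), condition (a) holds as soon as $N_{\bar x,1}$ is bounded on $V$ by a multiple of the norm.

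Assume (1.5). The map $\Phi(u):=F(\bar x)+F'(\bar x)u-C$ has closed convex graph, and $0\in\Phi(0)\cap\operatorname{int}\Phi(X)$. By the Robinson–Ursescu theorem ([17]; see also [7]), $\Phi(\mathbb B)$ then contains a closed ball of some radius $\eta>0$ about $0$. Taking $\lambda=1$ and using homogeneity, we get $N_{\bar x,1}(y)\le2\|y\|/\eta$ for all $y\in Y$. This proves (a).

Finally, $N_{\bar x,1}$ is finite exactly on the convex cone generated by $\Phi(X)$. So the range condition is necessary, by (2.2). If it holds, then this cone contains $V$, because the ranges are symmetric sets. When $\dim Y<\infty$, the finite sublinear function $N_{\bar x,1}|_V$ is bounded by a multiple of the norm. □

**Example 4.1.** Let
$$X=\Omega=\mathbb R,\qquad C=\Big\{y\in\mathbb R^3:y_1\ge\sqrt{y_2^2+y_3^2}\Big\},\qquad F(x)=(1,x,x^2).$$
For any $x_0$ and $u$, the vector $F'(x_0)u-(0,0,2)=(0,u,2x_0u-2)$ lies outside $C$. Hence $\|T_{x_0}^{-1}F''(x)\|=+\infty$ for all $x_0$ and $x$. The theorems of [15] therefore certify no infeasible starting point.

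Let $\bar x$ be a solution, so that $|\bar x|\le1$. For $u=-\lambda\bar x/2$ we have
$$\lambda F(\bar x)+F'(\bar x)u=(\lambda,\lambda\bar x/2,0).$$
With $\lambda=1$ this point is interior to $C$, so (1.5) holds. With $\lambda=2/\sqrt3$ it belongs to $(0,0,\tau)+C$ whenever $|\tau|\le1$. By (2.2), $\gamma_\rho(\bar x)\le(1+2\rho)/\sqrt3$, and Theorem 1.3(i) applies with $t=1/10$. Thus every point within distance $1/10$ of the solution set passes the α-test.

## 5. Proof of Theorem 1.4

**Proof of part (i).** Since $\gamma_\xi(x_0)>20/\xi$, there are $g=g_{y^*}\in\mathcal G$, $k\ge2$ and $y\in\frac1{k!}F^{(k)}(x_0)(\mathbb B^k)$ such that
$$\langle y^*,y\rangle>(20/\xi)^{k-1}M,\qquad M:=\mu_\xi(g,x_0). \tag{5.1}$$
Separating $\mathbf B(0,\xi)$ from $\mathfrak D(x_0)$, we find $\ell\in X^*$ with $\|\ell\|=1$ and $\ell\ge\xi$ on $\mathfrak D(x_0)$. Define
$$P(x_0+w):=F(x_0)+F'(x_0)w-\ell(w)^k\,y.$$
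Each set $F^{(j)}(x_0)(\mathbb B^j)$ is invariant under multiplication by scalars in $[-1,1]$, so $P$ satisfies the required inclusions.

Suppose that a sequence generated for $P$ satisfies (1.2). Then $\|d_n\|\le2^{1-2^n}\xi$, so $\sum_{n\ge1}\|d_n\|<0.633\,\xi$. The sequence therefore converges to a point $x_0+w$ with
$$P(x_0+w)\in C,\qquad \|w\|\le1.633\,\xi,\qquad \ell(w)\ge0.367\,\xi.$$
Applying $y^*$, we obtain
$$(0.367\,\xi)^k\langle y^*,y\rangle\le g(x_0)+g'(x_0)w\le2.633\,\xi M.$$
Since $2.633/0.367^k\le20^{k-1}$ for $k\ge2$, this contradicts (5.1). □

For part (ii) we construct two constraints. The first forces the steps to be as long as those of the critical majorizing sequence. The second permits these steps, but is eventually violated at one of its critical points.

Let $h(t):=t^2/(1-t)$ for $|t|<1$, let $\xi:=3-2\sqrt2$, and use the notation of Section 2. Then $r^*=1-1/\sqrt2$, $h'(r^*)=1$ and $\phi(t)=2(r^*-t)^2/(1-t)$. Put
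$$\varepsilon_j:=1-h'(t_j),\qquad w_j:=\varepsilon_j-\varepsilon_{j+1},\qquad v_j:=w_j-h''(t_j)\Delta_j.$$
Thus $\phi(t_j)=\varepsilon_j\Delta_j$ and $\varepsilon_j\to0$. For $m\ge1$, define numbers $\eta_j=\eta_j^{(m)}$ by $\eta_m:=2$ and the backward recursion
$$\varepsilon_j\eta_{j-1}:=2\varepsilon_{m+1}+\eta_jw_j+\sum_{l=j+1}^m\eta_lv_l\qquad(j=m,\dots,0). \tag{5.2}$$

**Lemma 5.1.** *All $\eta_j$ lie in $[0,2]$, and $\eta_{-1}^{(m)}\to0$ as $m\to\infty$.*

**Proof.** On $[0,r^*]$ the function $h''$ is increasing and takes values in $[2,6]$. Since $w_j=\int_{t_j}^{t_{j+1}}h''$, we get $0\le v_j\le\frac23w_j$. Also
$$\frac1{\Delta_j}=\frac2{r^*-t_j}-\frac1{1-t_j}\ge\frac3{2(r^*-t_j)},$$
so $r^*-t_{j+1}\ge(r^*-t_j)/3$. Since $\varepsilon_j=\int_{t_j}^{r^*}h''$, it follows that $\varepsilon_{j+1}\ge\varepsilon_j/9$.

The first assertion follows by backward induction from $\varepsilon_j=\varepsilon_{m+1}+\sum_{l=j}^mw_l$. For the second, let $S:=\sup_{j\ge-1}\limsup_m\eta_j^{(m)}\le2$. The terms of the sum in (5.2) are dominated by the summable sequence $(2v_l)$. Hence, for each $j\ge0$,
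$$\varepsilon_j\limsup_m\eta_{j-1}^{(m)}\le S\left(w_j+\tfrac23\varepsilon_{j+1}\right)=S\left(\varepsilon_j-\tfrac13\varepsilon_{j+1}\right)\le\tfrac{26}{27}S\varepsilon_j.$$
Therefore $S=0$. □

**Proof of part (ii).** Fix $m$ with $\eta_{-1}\le1-\vartheta$. Let $X=\mathbb R^{m+2}$ with the $\ell_1$-norm, coordinates $z_0,\dots,z_{m+1}$ and unit vectors $e_0,\dots,e_{m+1}$. Write $s_j:=\sum_{i<j}z_i$ and
$$E_j(z):=h(s_{j+1})-h(s_j)-h'(s_j)z_j\qquad(0\le j\le m).$$
The function $E_j$ depends only on $z_0,\dots,z_j$, and it vanishes together with its gradient where $z_j=0$. Put $x_j:=\sum_{i<j}\Delta_ie_i$ for $0\le j\le m+1$. On the open unit ball define
$$\begin{aligned}
f(z)&:=-\xi+s_{m+2}-h(s_{m+2})+E_m(z),\\
H(z)&:=2h(s_{m+1})-\sum_{j=0}^m\eta_jE_j(z),\\
G_0(z)&:=H(z)-H(x_{m+1})-H'(x_{m+1})(z-x_{m+1}),\\
G(z)&:=G_0(z)+\tfrac23z_m^3-\Delta_mz_m^2,
\end{aligned}$$
and let $F:=(f,G)$.

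*Step 1: the points $x_0,\dots,x_{m+1}$ form a run that breaks down.* For $0\le j\le m$ we have $\partial_jH(x_j)=2h'(t_j)$ and, by (5.2),
$$\partial_jH(x_{m+1})=2h'(t_{m+1})-\eta_jw_j-\sum_{l=j+1}^m\eta_lv_l=2-\varepsilon_j\eta_{j-1}.$$
Hence
$$\Delta_j\,\partial_jG_0(x_j)=-(2-\eta_{j-1})\phi(t_j).$$
On the segment $[x_j,x_{j+1}]$, every $E_l$ with $l\ne j$ is constant. So (2.3) gives
$$G_0(x_{j+1})-G_0(x_j)-\Delta_j\partial_jG_0(x_j)=(2-\eta_j)\phi(t_{j+1}).$$
The last two identities show that $G_0(x_j)-(2-\eta_{j-1})\phi(t_j)$ has the same value for all $0\le j\le m+1$. At $j=m+1$ this value is zero. For $j\le m$, the functions $G$ and $G_0$ agree to first order at $x_j$. Therefore
$$G(x_j)=(2-\eta_{j-1})\phi(t_j),\qquad G(x_j)+\Delta_j\partial_jG(x_j)=0\qquad(0\le j\le m). \tag{5.3}$$

For these $j$ we also have $f(x_j)=-\varepsilon_j\Delta_j$, and every partial derivative of $f$ at $x_j$ equals $\varepsilon_j$. Consequently each element of $\mathfrak D(x_j)$ has norm at least $\Delta_j$. By (5.3), $\Delta_je_j\in\mathfrak D(x_j)$. So $\|\mathfrak D(0)\|=\xi$, and $x_0,\dots,x_{m+1}$ is a run of Algorithm $\mathbf A(0)$. At its last point,
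$$G(x_{m+1})=-\tfrac13\Delta_m^3<0,\qquad G'(x_{m+1})=0,$$
and hence $\mathfrak D(x_{m+1})=\emptyset$.

*Step 2: $\gamma_{\vartheta\xi}(0)\le1$.* Let $K:=f+G$. Expand $h(s_{m+2})=\sum_{k\ge2}(z_0+\dots+z_{m+1})^k$ into monomials. Then $E_j$ is the sum of the terms whose largest index is $j$ and which contain $z_j$ at least twice. These groups of terms are disjoint.

The nonlinear Taylor terms of $f$ are those of $h(s_{m+2})$ multiplied by $-1$ or $0$. For $K$, the corresponding factors are:

- $-1$ for terms containing $z_{m+1}$;
- $1-\eta_j$ for terms of $E_j$ with $j<m$;
- $-\Delta_m$ for $z_m^2$, $\frac23$ for $z_m^3$, and $0$ for the other terms of $E_m$;
- $1$ for all remaining terms.

All these factors lie in $[-1,1]$. The norm of a multilinear form on $\ell_1$ is the largest modulus of its entries, so
$$\|f^{(k)}(0)\|\le k!,\qquad \|K^{(k)}(0)\|\le k!\qquad(k\ge2).$$
Moreover $f(0)=-\xi$, and $K(0)=(1-\eta_{-1})\xi\ge\vartheta\xi$ by (5.3).

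Every $g\in\mathcal G$ has the form $g=af+bG=(a-b)f+bK$ with $a,b\ge0$. Thus $\|g^{(k)}(0)\|/k!\le|a-b|+b$ for $k\ge2$. If $a\ge b$, then, since $G$ does not depend on $z_{m+1}$,
$$\|g'(0)\|\ge\partial_{m+1}g(0)=a=|a-b|+b.$$
If $a<b$, then
$$g(0)=(b-a)\xi+bK(0)\ge\vartheta\xi\,(|a-b|+b).$$
In both cases $\mu_{\vartheta\xi}(g,0)\ge|a-b|+b$, which proves $\gamma_{\vartheta\xi}(0)\le1$. □

This construction uses a norm that is not strictly convex. We do not know whether the weight $1/\xi$ remains optimal when $X$ is required to be a Hilbert space.

## References

[1] S. Adly, H.V. Ngai, V.V. Nguyen, Newton's method for solving generalized equations: Kantorovich's and Smale's approaches, J. Math. Anal. Appl. 439 (2016) 396–418.

[2] I.K. Argyros, P. Jidesh, S. George, Improved robust semi-local convergence analysis of Newton's method for cone inclusion problem in Banach spaces under restricted convergence domains and majorant conditions, Nonlinear Funct. Anal. Appl. 22 (2017) 421–432.

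[3] L. Blum, F. Cucker, M. Shub, S. Smale, Complexity and Real Computation, Springer, New York, 1998.

[4] J.V. Burke, M.C. Ferris, A Gauss–Newton method for convex composite optimization, Math. Program. 71 (1995) 179–194.

[5] R. Cibulka, A.L. Dontchev, J. Preininger, T. Roubal, V. Veliov, Kantorovich-type theorems for generalized equations, J. Convex Anal. 25 (2018) 459–486.

[6] J.P. Dedieu, Approximate solutions of analytic inequality systems, SIAM J. Optim. 11 (2000) 411–425.

[7] A.L. Dontchev, R.T. Rockafellar, Implicit Functions and Solution Mappings, second edition, Springer, New York, 2014.

[8] K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953) 42–47.

[9] O.P. Ferreira, A robust semi-local convergence analysis of Newton's method for cone inclusion problems in Banach spaces under affine invariant majorant condition, arXiv:1403.2462.

[10] O.P. Ferreira, M.L.N. Gonçalves, P.R. Oliveira, Convergence of the Gauss–Newton method for convex composite optimization under a majorant condition, SIAM J. Optim. 23 (2013) 1757–1783.

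[11] O.P. Ferreira, G.N. Silva, Inexact Newton's method to nonlinear functions with values in a cone, arXiv:1510.01947.

[12] C. Li, K.F. Ng, Majorizing functions and convergence of the Gauss–Newton method for convex composite optimization, SIAM J. Optim. 18 (2007) 613–642.

[13] C. Li, K.F. Ng, Convergence analysis of the Gauss–Newton method for convex inclusion and convex-composite optimization problems, J. Math. Anal. Appl. 389 (2012) 469–485.

[14] C. Li, K.F. Ng, Approximate solutions for abstract inequality systems, SIAM J. Optim. 23 (2013) 1237–1256.

[15] C. Li, K.F. Ng, Extended Newton methods for conic inequalities: Approximate solutions and the extended Smale α-theory, J. Math. Anal. Appl. 440 (2016) 636–660.

[16] S.M. Robinson, Extension of Newton's method to nonlinear functions with values in a cone, Numer. Math. 19 (1972) 341–347.

[17] S.M. Robinson, Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976) 130–143.

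[18] S.M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, SIAM J. Numer. Anal. 13 (1976) 497–513.

[19] M. Shub, S. Smale, Complexity of Bézout's theorem IV: probability of success; extensions, SIAM J. Numer. Anal. 33 (1996) 128–148.

[20] S. Smale, Newton's method estimates from data at one point, in: The Merging of Disciplines: New Directions in Pure, Applied and Computational Mathematics, Springer, New York, 1986, pp. 185–196.

[21] X.H. Wang, Convergence of Newton's method and inverse function theorem in Banach space, Math. Comp. 68 (1999) 169–186.

[22] X.H. Wang, D.F. Han, On dominating sequence method in the point estimate and Smale theorem, Sci. China Ser. A 33 (1990) 135–144.
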